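# Growing a list without a wrong item

Claude

*Autonomous unpublished manuscript*

**Abstract** A list can be grown from a few examples by repeatedly moving the item with the best Bayesian Sets score into the seed. The added items are never checked or removed, and they are the most extreme items available, so bounds for randomly drawn seeds do not cover them. We ask how many examples this implicit feedback needs to collect an entire list before making one mistake. For independent binary features, we prove that feedback succeeds as often as an oracle that knows the distribution of the relevant items, up to a vanishing difference and at every signal strength. The method tunes the strength of the prior to each candidate during the first iterations. With $N$ features, $k$ relevant items and $n$ irrelevant items, a seed of size of order $N\log^2(nN/k)/\log^3 n$ suffices, and this is often a single item. When $k\le n/N$, no scoring rule can improve this order. A fixed prior also matches the oracle from a larger seed, although from two examples it can rank the list backwards. Without feedback, no scoring rule matches the oracle from a bounded number of examples.

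**Keywords** Set expansion · Bayesian Sets · Self-training · Semantic drift · Exact recovery

## 1 Introduction

Our goal is to find out whether a list growing algorithm can safely learn from its own output. The algorithm of Letham et al. (2013) starts from two examples, such as two Boston festivals, and ranks candidates with Bayesian Sets (Ghahramani and Heller 2005). It then adds the top candidate to the seed and repeats. The authors call this step *implicit feedback*. Their generalization bounds assume a seed of independent draws, which is no longer true after one iteration.

Feedback could go wrong in two ways. A museum might be mistaken for a festival and remain in the seed forever. Even if every addition is a festival, each was selected for resembling the seed, so accidental features of the first examples are reinforced. It is natural to expect that such a procedure needs a stronger signal than one that knows what a festival looks like.

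We show that it does not. In the Bernoulli model behind Bayesian Sets, feedback returns a perfect list with asymptotically the same probability as the optimal procedure that is given the true feature probabilities. This is stronger than attaining the threshold for exact recovery, because it also holds where the optimal success probability is strictly between 0 and 1.

We also determine how many examples are needed. For instance, suppose half of the candidates are relevant. One example is then enough for up to about $\log^3 n/(\log\log n)^2$ features, and no scoring rule can succeed reliably from one example beyond a constant times $\log^3 n$ features.

## 2 Algorithm

Algorithm 1 is the ranking and feedback loop of Letham et al. (2013), run on a fixed pool of candidates, with one optional change. We describe its parts below.

**Algorithm 1** Implicit feedback, plain or tuned

```
Input:  A seed S, a pool of candidates, background frequencies q
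Output: The candidates, in the order in which they join the seed
while candidates remain do
  for each remaining candidate x do
    if the run is tuned and |S| < N then
      Tuning: give x its best score over all prior strengths
    else
      Ranking: give x its score at the fixed prior strength
  end for
  Feedback: move the best candidate into S, breaking ties by position
end while
```

*Data:* For $\nu\in[0,1]^N$, let $P_\nu$ be the product distribution on $\{0,1\}^N$ with mean $\nu$. The pool contains $k$ relevant items from $P_\theta$ and $n$ irrelevant items from $P_q$, in uniformly random order. The initial seed contains $m$ further items from $P_\theta$. All draws are independent. The algorithm knows $q$, but not $\theta$ or $k$. We fix $p\in(0,1/4]$ and $a\in(0,1]$, and let $n\to\infty$ with

$$\theta,q\in[p,1-p]^N,\qquad n^a\le k\le n,\qquad 1\le m\le k,\qquad \log N\le(\log n)^{1/5}.\tag{1}$$

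*Ranking:* Define

$$g_\mu(x):=\log\frac{P_\mu(x)}{P_q(x)}.$$

Give feature $j$ the prior $\mathrm{Beta}(\kappa q_j,\kappa(1-q_j))$. This is the prior of Letham et al. with $\kappa_1=\kappa_2=\kappa$, and with background frequencies in place of pool frequencies. If the seed $S$ has $t$ items and mean $\xi$, the Bayesian Sets score, which is the log ratio of posterior to prior predictive probability, is

$$f_{S,\kappa}(x)=g_{\tau\xi+(1-\tau)q}(x),\qquad \tau=\frac{t}{t+\kappa}.\tag{2}$$

*Plain feedback* uses a fixed $\kappa=\kappa_0>0$ throughout.

*Tuning:* While $|S|<N$, *tuned feedback* replaces (2) with

$$F_S(x):=\sup_{\kappa>0}f_{S,\kappa}(x).\tag{3}$$

Since (2) is concave in $\tau$, this is a one-dimensional concave maximization.

*Success:* A run *succeeds* if its first $k$ additions are the $k$ relevant items, so that its average precision is 1. The *oracle* knows $\theta$ and $k$, and returns the $k$ items with the largest log likelihood ratio $\ell:=g_\theta$. Given the features, the probability that a $k$-set $A$ is the relevant set is proportional to $\exp\sum_{x\in A}\ell(x)$. The oracle's success probability, which we call $\pi^*$, is therefore the largest possible.

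## 3 Theoretical results

Write $D(\nu\|\mu)$ for the Kullback–Leibler divergence of $P_\nu$ from $P_\mu$, and let $\Delta:=\|\theta-q\|_2$. Each $g_\mu$ is affine, and its extension to $[0,1]^N$ satisfies

$$g_\mu(\nu)=\mathbb E_{x\sim P_\nu}[g_\mu(x)]=D(\nu\|q)-D(\nu\|\mu).\tag{4}$$

Our first result explains why a biased seed can still attract relevant items. It assumes nothing about how the seed was chosen.

**Proposition 1** *For $\xi\in[0,1]^N$ and $\tau\in(0,1)$, let $\mu_\tau=\tau\xi+(1-\tau)q$ and $\nu_\tau=\tau\xi+(1-\tau)\theta$. Then*

$$g_{\mu_\tau}(\nu_\tau)\ \ge\ D(\nu_\tau\|\theta)+\tau\,\ell(\xi)+4p^2\tau(1-\tau)\Delta^2.$$

To interpret this, note that an irrelevant item reaches score $s$ with probability at most $e^{-s}$, by Markov's inequality. A relevant item reaches score $g_{\mu_\tau}(\nu_\tau)$ with probability at least roughly $e^{-D(\nu_\tau\|\theta)}$. When $\ell(\xi)\ge0$, the proposition says that relevant items dominate at this score. The pool contains such items when $D(\nu_\tau\|\theta)$ is somewhat below $\log k$, and tuning makes a suitable $\tau$ available without knowledge of $\theta$.

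**Theorem 1** *There is a constant $C_0=C_0(p,a,\kappa_0)$ such that the following hold uniformly under (1).*

*(a) Tuned feedback succeeds with probability $\pi^*-o(1)$ if*

$$m\ \ge\ C_0\,\frac{N\log^2(nN/k)}{\log^3 n}.$$

*(b) Plain feedback succeeds with probability $\pi^*-o(1)$ if*

$$\frac{m}{\log^3(m+1)}\ \ge\ C_0\,\frac{N}{\log n}.$$

The theorem has no separation assumption on $\theta$ and $q$. If $k$ is proportional to $n$, part (a) allows $m=1$ for all $N$ up to a small constant times $\log^3n/(\log\log n)^2$. If $N=O(\log n)$, part (b) shows that a bounded seed suffices without any tuning.

The proof is in the supplement. It avoids computing the distribution of the selected items by showing that *every* sufficiently large set of relevant items has a high-scoring relevant item outside it, until the list is nearly exhausted. By then the selection bias has disappeared, because almost all relevant items have been selected. The last and hardest decisions are therefore made with essentially the oracle's score.

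## 4 Analysis of algorithm steps

We now examine what is lost by shrinking the seed, removing feedback, or removing tuning. A *scoring rule* is any function $G(S,x)$ of the seed and one candidate, with ties broken at random. It may depend on $q$, $n$, $k$ and $N$. In Theorems 2 and 3, $q_j=1/2$ for all $j$, $n^a\le k\le n$, and $n$ is sufficiently large.

### 4.1 The size of the seed

**Theorem 2** *Suppose $m\le N\log^2(en/k)/(5000\log^3n)$. For every scoring rule there is a $\theta\in[1/4,3/4]^N$ such that $\pi^*=1-o(1)$, but the top-ranked candidate is irrelevant with probability at least $1/30$.*

Feedback with such a rule can thus fail at its first step. For $k\le n/N$, Theorems 1 and 2 match. Under (1), the seed size needed to equal the oracle on all instances is

$$\Theta\!\left(1+\frac{N\log^2(n/k)}{\log^3n}\right).$$

For larger $k$, the bounds differ by a factor $O(\log^2N)$.

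### 4.2 Removing feedback

**Theorem 3** *For every $M>0$ there is a $c_M>0$ with the following property. Suppose $N\ge50\log n$ and $m\le MN/\log n$. For every scoring rule there is a $\theta\in[1/4,3/4]^N$ such that $\pi^*=1-o(1)$, but the top $k$ candidates under the initial seed differ from the relevant set with probability at least $c_M$.*

Ranking once therefore requires $m\gg N/\log n$. When $k$ is proportional to $n$ and $N$ is about $\log^3n$, this means $m\gg\log^2n$, whereas tuned feedback needs only $O((\log\log n)^2)$ examples.

### 4.3 Removing tuning

**Proposition 2** *Fix $m$, $\kappa_1$ and $\kappa_2$, and use the prior $\mathrm{Beta}(\kappa_1q_j,\kappa_2(1-q_j))$. There are constants $q_0,A>0$ such that, if $q_j=q_0$ and $\theta_j=2q_0$ for all $j$, $k\le n$, and $N\ge A\log n$, then $\pi^*\to1$, but with probability tending to 1 Bayesian Sets ranks every irrelevant candidate above every relevant one.*

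For the values $m=2$, $\kappa_1=2$ and $\kappa_2=5$ used by Letham et al., one can take $q_0=0.01$. The relevant items here appear on more domains, and are penalized for the domains that the small seed happened to miss.

## 5 Related work

The closest work is that of Letham et al. (2013), whose bounds concern the expected score of a relevant item under an independently drawn seed. Wang and Cohen (2008) studied similar iterative expansion experimentally. Komachi et al. (2008) explained semantic drift through a connection with HITS, and Abney (2004) found objective functions for variants of the Yarowsky algorithm. These works do not give conditions for recovering a whole list.

Self-training in mixture models was analyzed by Oymak and Gulcu (2020) and by Frei et al. (2022). The latter come within $\varepsilon$ of the Bayes error using a number of labels linear in the dimension, at constant signal strength. Both iterative analyses use a fresh batch at each round. Here one pool is reused and exhausted, and all $k$ decisions must be correct. Balcan et al. (2004) and Wei et al. (2021) derive guarantees from expansion assumptions. Our argument is in that spirit, but proves the required expansion from the model. Diakonikolas et al. (2023) also process the most confident point first, but receive its true label afterwards.

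It is known that Chernoff-type exponents govern optimal recovery, and that clustering algorithms can attain them (Chernoff 1952; Hajek et al. 2017; Ndaoud 2022; Dreveton et al. 2024). For example, Dreveton et al. obtain the optimal error exponent, up to a factor $1+o(1)$, by repeatedly relabeling a good initial clustering. We do not claim the threshold as new. What we add is that an irrevocable greedy rule attains the optimal success probability itself, together with bounds on the seed it needs. Our lower bounds concern scoring rules, and do not apply to methods that cluster the pool jointly.

The polynomial bound in Lemma S5 is of a kind familiar from universal portfolios (Cover 1991) and from combining e-values (Ming et al. 2026).

## 6 Conclusions

In the model for which Bayesian Sets was derived, implicit feedback can make up entirely for not knowing the relevant distribution. The size of the seed matters only during the first iterations, and tuning the prior there gives the optimal order when $k\le n/N$.

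Our results assume independent features, known background frequencies, and feature probabilities bounded away from 0 and 1. They are asymptotic, and we have not tested the tuned rule on web data. Very sparse features, and the remaining $\log^2N$ gap when $k>n/N$, are left open.

---

# Supplement

Section 1 proves Proposition 1 and Theorem 1. Section 2 proves the negative results.

We write $L=\log n$ and $h=\log(n/k)$, and use $d$ for the divergence between two Bernoulli distributions. We often use joint convexity of $d$ and the standard bounds

$$2(x-z)^2\le d(x\|z)\le\frac{(x-z)^2}{z(1-z)}.\tag{S1}$$

The positive constants $c,C$ may change between occurrences and depend only on $p,a,\kappa_0$. We take $n$ sufficiently large, and "with high probability" means with probability $1-o(1)$.

## 1 Proofs of the guarantees

*Proof of Proposition 1.* By (4), and because $\ell$ is affine,

$$g_{\mu_\tau}(\nu_\tau)-D(\nu_\tau\|\theta)=\tau\ell(\xi)+(1-\tau)D(\theta\|q)-D(\nu_\tau\|\mu_\tau).$$

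Fix a coordinate and drop its index. Let $v(x)=x(1-x)$ and $x_s=q+s(\theta-q)$. Taylor's formula gives

$$d(\theta\|q)=\int_0^1\frac{(1-s)(\theta-q)^2}{v(x_s)}\,ds,\qquad d(\nu_\tau\|\mu_\tau)=\int_0^1\frac{(1-s)(1-\tau)^2(\theta-q)^2}{v(\tau\xi+(1-\tau)x_s)}\,ds.$$

For $x\in[p,1-p]$ we have $v(\xi)+(\xi-x)^2=\xi(1-x)^2+(1-\xi)x^2\ge p^2$. Since $v\le1/4$,

$$v(\tau\xi+(1-\tau)x)=\tau v(\xi)+(1-\tau)v(x)+\tau(1-\tau)(\xi-x)^2\ge(1-\tau)(1+4\tau p^2)v(x).$$

Thus $d(\nu_\tau\|\mu_\tau)\le(1-\tau)(1-2\tau p^2)\,d(\theta\|q)$. Summing over coordinates and using $D(\theta\|q)\ge2\Delta^2$ completes the proof. □

### 1.1 The oracle

We begin with a reverse Chernoff bound.

**Lemma S1.** *Let $\zeta\in(0,1)^N$ and $\nu\in[0,1]^N$. Let $g$ be affine, with $j$th coefficient at most $B$ in absolute value whenever $0<\nu_j<1$. Then*

$$P_\zeta\big(g\ge g(\nu)-B\big)\ge\frac{e^{-D(\nu\|\zeta)}}{4N}.$$

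*Proof.* Requiring $x_j=\nu_j$ at a coordinate with $\nu_j\in\{0,1\}$ costs exactly the factor $e^{-d(\nu_j\|\zeta_j)}$. We may therefore assume that there are no such coordinates. Put $s=g(\nu)$. The claim is immediate if $g$ is constant or $P_\zeta(g>s)\ge1/2$.

Otherwise $s<\max g$. By continuity, there is a $\lambda>0$ such that the product distribution $P'=e^{\lambda g}P_\zeta/Z$ has $P'(g>s)=1/2$. Let $X\sim P'$, and let $X^{(j)}$ be $X$ with coordinate $j$ resampled. The Efron–Stein inequality, $\operatorname{Var}\phi(X)\le\frac12\sum_j\mathbb E(\phi(X)-\phi(X^{(j)}))^2$, applied to $\phi=\mathbb 1[g>s]$ gives

$$\tfrac14\le\sum_j\mathbb P\big(g(X)\le s<g(X^{(j)})\big)\le N\,P'(s-B<g\le s).$$

Hence $P_\zeta(s-B<g\le s)\ge Ze^{-\lambda s}/(4N)$. Finally, $\log Z\ge\lambda s-D(\nu\|\zeta)$ by Jensen's inequality. □

Let $\psi(s)=\log\mathbb E_{P_q}e^{s\ell}$, and define

$$\Gamma:=\max_{0\le s\le1}\{-\psi(s)+sh-L\}.$$

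Let $u$ be a maximizer, and define $\rho$ by $P_\rho\propto e^{u\ell}P_q$. Each $\rho_j$ lies between $q_j$ and $\theta_j$. Expanding the divergences shows that, for every $\nu$,

$$D(\nu\|q)=D(\nu\|\rho)+L+\Gamma+u(\ell(\nu)-h),\tag{S2}$$

$$D(\nu\|\theta)=D(\nu\|\rho)+\log k+\Gamma-(1-u)(\ell(\nu)-h).\tag{S3}$$

**Lemma S2.** *If $\Gamma<-\sqrt L$, then $\pi^*=o(1)$. If $\Gamma\ge-\sqrt L$, then*

$$N\ge\Delta^2\ge cL,\qquad c\le u\le1-c,\qquad \ell(\theta)-h\ge c\Delta^2,\qquad|\theta_j-\rho_j|\ge c|\theta_j-q_j|.$$

*Proof.* We have $\psi'(u)=\ell(\rho)$, so optimality gives $u(\ell(\rho)-h)\le0\le(1-u)(\ell(\rho)-h)$. By (S2) and (S3), $D(\rho\|q)\le L+\Gamma$ and $D(\rho\|\theta)\le\log k+\Gamma$.

Suppose $\Gamma<-\sqrt L$. Apply Lemma S1 with $\nu=\rho$ and $B=2\log(1/p)$, to $\ell$ under $P_q$ and to $-\ell$ under $P_\theta$. With high probability, at least $r=e^{\sqrt L}/(8N)\to\infty$ irrelevant items have $\ell\ge\ell(\rho)-B$, and some relevant candidate has $\ell\le\ell(\rho)+B$. Exchanging that candidate with each of these items shows that the true set has posterior probability at most $e^{2B}/r$. The chance that the oracle is correct while its output has posterior at most $e^{2B}/r$ is itself at most $e^{2B}/r$. Hence $\pi^*=o(1)$.

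Now suppose $\Gamma\ge-\sqrt L$. On $[0,1]$ we have $c\Delta^2\le\psi''\le C\Delta^2$, and $\psi(0)=\psi(1)=0$. Thus $-\psi(s)$ is within constant factors of $s(1-s)\Delta^2$. Taking $s=1/2$ gives $\Gamma\ge c\Delta^2-L$, and so

$$Cu(1-u)\Delta^2\ge-\psi(u)\ge\Gamma+\log k\ge\max\{aL/2,\ c\Delta^2-L\}\ge c(L+\Delta^2).$$

This proves the first two claims. As $u$ is interior, $\ell(\theta)-h=\psi'(1)-\psi'(u)\ge c\Delta^2$. The last claim holds because the log odds of $\theta_j$ and $\rho_j$ differ by $1-u$ times the difference for $\theta_j$ and $q_j$. □

Theorem 1 is trivial in the first case, so **we assume $\Gamma\ge-\sqrt L$ for the rest of Section 1.** In particular, $N\to\infty$.

**Lemma S3.** *If $d(\nu_j\|\mu_j)\le p^2/8$ for all $j$, then*

$$g_\mu(\nu)\ge L-\sqrt L+u(\ell(\nu)-h)-\tfrac4p\|\nu-\mu\|_2^2.$$

*Proof.* If $\mu_j\in[p/2,1-p/2]$, then $d(\nu_j\|\mu_j)\le\frac4p(\nu_j-\mu_j)^2$ by (S1). Otherwise, (S1) gives $|\nu_j-\mu_j|\le p/4$, so $|\nu_j-\rho_j|\ge p/4$ and $d(\nu_j\|\rho_j)\ge p^2/8\ge d(\nu_j\|\mu_j)$. Therefore $D(\nu\|\mu)\le D(\nu\|\rho)+\frac4p\|\nu-\mu\|_2^2$. Substitute this and (S2) into (4). □

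### 1.2 Properties of the pool

From here on, "relevant items" includes the initial seed, so there are $k'=k+m\le2k$ of them. For a set $S$ of $t$ relevant items, write $\xi$ for its mean and

$$R:=\log(k'/t).$$

By Lemma S2, we can fix a constant $\eta_0\in(0,1/2)$ such that

$$\eta_0\log(1/p)\le p^2/8,\qquad \tfrac8p\,\eta_0\Delta^2\le u(\ell(\theta)-h).\tag{S4}$$

**Lemma S4.** *With high probability, all of the following hold.*

*(i) Every relevant item has $\ell\ge h-C\sqrt L$, and every irrelevant item has $\ell\le h+C\sqrt L$.*

*(ii) Every halfspace $H$ contains between $k'P_\theta(H)/2-N^2$ and $2k'P_\theta(H)+N^2$ relevant items.*

*(iii) Every nonempty set of relevant items satisfies*

$$(1-\eta_0/2)\,D(\xi\|\theta)\le R+2+\frac{CN}t,\qquad D(\xi\|\theta)\le R+2+\frac{CN\log(t+1)}t.$$

*(iv) The mean of all relevant items is within $N^{-2}$ of $\theta$ in each coordinate.*

*Proof.* (i) Markov's inequality gives $kP_\theta(\ell\le h-s)\le e^{-\Gamma-(1-u)s}$ and $nP_q(\ell\ge h+s)\le e^{-\Gamma-us}$. Take $s=C\sqrt L$.

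(ii) Halfspaces cut out at most $2^{N^2+1}$ subsets of the cube (Cover 1965). For a binomial variable $Y$, Markov's inequality applied to $e^{\pm Y}$ shows that $Y<\mathbb EY/2-N^2$ and $Y>2\mathbb EY+N^2$ each have probability at most $e^{-N^2}$. Apply a union bound.

(iii) For a fixed set of $t$ items, the Chernoff bound gives $\mathbb P(t\,d(\xi_j\|\theta_j)\ge s)\le2e^{-s}$. Integrating and using independence, $\mathbb E e^{(1-\gamma)tD(\xi\|\theta)}\le(2/\gamma)^N$ for $\gamma\in(0,1)$. There are at most $e^{t(R+1)}$ sets of size $t$. Except with probability $e^{-t}2^{-N}$, all of them satisfy

$$(1-\gamma)D(\xi\|\theta)\le R+2+(N/t)\log(4/\gamma).$$

Use $\gamma=\eta_0/2$ and $\gamma=1/(t+1)$, and sum over $t$. For the second choice, note that $\gamma D(\xi\|\theta)\le N\log(1/p)/t$.

(iv) This follows from Hoeffding's inequality, since $k\ge n^a$ exceeds every fixed power of $N$. □

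We will use one consequence of (ii) repeatedly. With $g,\nu,B$ as in Lemma S1,

$$D(\nu\|\theta)\le R-4\log N\ \Longrightarrow\ \text{some relevant }x\notin S\text{ has }g(x)\ge g(\nu)-B.\tag{S5}$$

Indeed, the halfspace in question contains at least $N^3t/8-N^2>t$ relevant items.

The *clean run* is the run of the algorithm with all irrelevant items deleted. Its seeds are independent of the features of the irrelevant items. The actual run agrees with it until an irrelevant item is first selected. Put

$$y:=L+5\log N.$$

**Lemma S5.** *With high probability, $F_S(z)<y$ for every seed $S$ of the clean run and every irrelevant item $z$.*

*Proof.* Condition on the clean run. For a fixed $S$, let $r_j=\xi_j/q_j$ if $z_j=1$, and $r_j=(1-\xi_j)/(1-q_j)$ otherwise. Let $A_i$ be the average of $\prod_{j\in I}r_j$ over sets $I$ of $i$ coordinates. Then

$$\prod_j(1-\tau+\tau r_j)=\sum_{i=0}^N\binom Ni\tau^i(1-\tau)^{N-i}A_i\le\sum_{i=0}^NA_i.$$

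Each $A_i$ has mean 1 under $P_q$, so $\mathbb Ee^{F_S(z)}\le N+1$.

Now track the $2N$ counts of zeros and ones in the seed. Start a new epoch whenever some count exceeds $1+1/N$ times its value at the start of the current epoch. The counts are nondecreasing integers bounded by $2k$, so there are at most $CN^2L\le CN^3$ epochs. During an epoch that starts with $S_0$, no $r_j$ exceeds $1+1/N$ times its initial value. Hence $F_S\le F_{S_0}+1$. By Markov's inequality, the failure probability is at most $CN^3\cdot n(N+1)e^{1-y}=O(1/N)$. □

### 1.3 One iteration of feedback

Call a seed of the clean run *safe* if some remaining relevant item scores strictly higher than every irrelevant item. In the next two proofs we work on the events of Lemmas S4 and S5.

**Lemma S6.** *Under the hypothesis of Theorem 1(a), with $C_0$ large enough, with high probability every seed of the tuned clean run with $t<N$ is safe.*

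*Proof.* It suffices to find a relevant $x\notin S$ with $F_S(x)\ge y$. Let

$$R':=R-4\log N\ge\log k-5\log N\ge aL/2.$$

We use $\mu_\tau$ and $\nu_\tau$ from Proposition 1, with $\tau\le\tau_0:=1-\eta_0$. The coefficients of $g_{\mu_\tau}$ are then bounded by a constant $B$. By (S5), we need only find such a $\tau$ with

$$D(\nu_\tau\|\theta)\le R',\qquad g_{\mu_\tau}(\nu_\tau)\ge y+B.$$

First suppose $D(\nu_{\tau_0}\|\theta)\le R'$. By convexity and (S4), Lemma S3 applies to $\nu_{\tau_0}$ and $\mu_{\tau_0}$. They differ by $\eta_0(\theta-q)$, and $\ell(\xi)\ge h-C\sqrt L$ by Lemma S4(i). Therefore

$$g_{\mu_{\tau_0}}(\nu_{\tau_0})\ge L-C\sqrt L+u\eta_0(\ell(\theta)-h)-\tfrac4p\eta_0^2\Delta^2\ge L+cL\ge y+B.$$

Otherwise, convexity gives $(1-\eta_0)D(\xi\|\theta)>R'$. Subtracting this from the first bound of Lemma S4(iii) yields

$$(\eta_0/2)D(\xi\|\theta)\le4\log N+2+CN/t.$$

Since $D(\xi\|\theta)>aL/2$ and $\log N=o(L)$, it follows that $D(\xi\|\theta)\le CN/t\le CN/m$. By continuity, choose $\tau\in(0,\tau_0)$ with $D(\nu_\tau\|\theta)=R'$. By (S1),

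$$aL/2\le R'\le C\tau^2\|\xi-\theta\|_2^2\le C\tau^2N/m,$$

so $\tau\ge c\sqrt{mL/N}$. Proposition 1 now gives

$$g_{\mu_\tau}(\nu_\tau)\ge R'+\tau\big(4p^2\eta_0\Delta^2-C\sqrt L\big)\ge\log k-5\log N+c\sqrt{mL^3/N}.$$

For large $C_0$, the last term is at least $11\log(nN/k)$. The right side is then at least $L+6\log N\ge y+B$. □

A fixed prior presents an extra difficulty. If almost all seed items agree on a feature, that feature can have weight as large as $\log t$. The relevant items that agree may run out while irrelevant ones remain. The last case of the next proof shows that feedback survives this.

**Lemma S7.** *There is a constant $C_1$ such that, with high probability, every seed of the clean run is safe under $f_{S,\kappa_0}$, provided that $t/\log^3(t+1)\ge C_1N/L$ and at least $k/N^2$ relevant items remain.*

*Proof.* Let $\mu=(t\xi+\kappa_0q)/(t+\kappa_0)$, so that the score is $g_\mu$, and let $w_j$ be its coefficients. Let $J$ be the set of coordinates where $\mu_j$ is within $N^{-3}$ of a value $\sigma_j\in\{0,1\}$. Define

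$$R_J=\sum_{j\in J}d(\sigma_j\|\theta_j),\qquad W=\sum_{j\notin J}d(\mu_j\|\theta_j),\qquad\Lambda=\log\min\{t+1,N\}.$$

We have $\min\{\mu_j,1-\mu_j\}\ge c/t$. Thus $|w_j|\le\log t+C$ for all $j$, and $J\neq\emptyset$ implies $t\ge cN^3$. For $j\notin J$, both $|w_j|$ and $d(\theta_j\|\mu_j)$ are at most $C\Lambda$.

By convexity, $D(\mu\|\theta)\le D(\xi\|\theta)+CN/t$. Replacing $\mu_j$ by $\sigma_j$ on $J$ changes this divergence by $o(1)$. Lemma S4(iii) therefore gives

$$R_J+W\le R+e_t,\qquad e_t:=3+CN\log(t+1)/t.\tag{S6}$$

In particular, if $J\ne\emptyset$, then $R_J\le R+4\le\log k$.

Let $\eta=c_2/\Lambda$. We take the constant $c_2$ small enough that $\eta\le pu/12$, and that $\eta\,d(\theta_j\|\mu_j)\le p^2/8$ for $j\notin J$. Let $C_2$ be a constant with $uC_2\ge18$.

*Case 1: $\eta W\ge2e_t+C_2\sqrt L$.* Let $\nu_j=\sigma_j$ on $J$ and $\nu_j=(1-\eta)\mu_j+\eta\theta_j$ elsewhere. By convexity and (S6),

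$$D(\nu\|\theta)\le R_J+(1-\eta)W\le R-\eta W/2\le R-4\log N.$$

Since $R\le\log(2k)$, (S3) gives $\ell(\nu)-h\ge\eta W/2-\sqrt L-\log2\ge\eta W/3$. Lemma S3 applies by the choice of $\eta$, and $\|\nu-\mu\|_2^2\le\eta^2W/2+o(1)$. Hence

$$g_\mu(\nu)\ge L-\sqrt L+u\eta W/6-o(1)\ge L+\sqrt L.$$

By (S5) with $B=C\log N$, some remaining relevant item scores at least $y$. The seed is safe by Lemma S5, because $g_\mu\le F_S$.

*Estimates for the other cases.* Suppose Case 1 fails. Let $\delta>0$ be a small constant, on which $c$ and $C$ will not depend. If $C_1$ is large enough in terms of $\delta$, then (1) gives

$$\Lambda W\le CN\log^3(t+1)/t+C\sqrt L\log^2N\le\delta L.$$

For $j\notin J$, considering separately $\mu_j\in[p/2,1-p/2]$ and its complement shows that

$$d(\theta_j\|\mu_j)\le C\Lambda\,d(\mu_j\|\theta_j),\qquad|w_j|\le C|\theta_j-q_j|+C\Lambda|\mu_j-\theta_j|.$$

Let $\nu^\circ$ equal $\sigma$ on $J$ and $\theta$ elsewhere. It follows that

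$$D(\nu^\circ\|\mu)\le C\delta L+o(1),\qquad\sum_{j\notin J}w_j^2\le C\Delta^2\log N.\tag{S7}$$

Lemma S2 and (S1) give $D(\nu^\circ\|\rho)\ge c\Delta^2$, using $|\sigma_j-\rho_j|\ge p$ on $J$. Also, $D(\nu^\circ\|\theta)=R_J\le\log k$. Thus (S3) gives $\ell(\nu^\circ)\ge h$, and (S2) gives $D(\nu^\circ\|q)\ge L+c\Delta^2$. By (4) and (S7), there is a constant $c_3>0$ such that, for all small enough $\delta$,

$$g_\mu(\nu^\circ)\ge L+2c_3\Delta^2.\tag{S8}$$

*Case 2: Case 1 fails and $J=\emptyset$.* Here $\nu^\circ=\theta$. By (S7), (S8) and Hoeffding's inequality,

$$P_\theta(g_\mu<y)\le e^{-c\Delta^2/\log N}\le N^{-3}.$$

By Lemma S4(ii), at most $4k/N^3+N^2<k/N^2$ relevant items score below $y$. Some remaining relevant item therefore scores at least $y$, and the seed is safe.

*Case 3: Case 1 fails and $J\ne\emptyset$.* Obtain $\sigma'$ from $\sigma$ by flipping one coordinate $j_0\in J$, and let

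$$H=\{x:\ x_J=\sigma',\ \ g_\mu(x)\ge L-\log t+c_3\Delta^2\}.$$

This set is cut out by a halfspace, as one sees by heavily penalizing disagreement with $\sigma'$. We have $P_\theta(x_J=\sigma')\ge pe^{-R_J}\ge ct/k'$. Given $x_J=\sigma'$, the mean score is at least $g_\mu(\nu^\circ)-\log t-C$. By (S7), (S8) and Chebyshev's inequality, $P_\theta(H)\ge ct/k'$.

Thus $H$ contains at least $ct-N^2$ relevant items. At most $(t+\kappa_0)N^{-3}$ members of $S$ disagree with $\sigma$ at $j_0$. Since $t\ge cN^3$, some relevant item in $H$ lies outside $S$.

It remains to bound the scores of irrelevant items. On $J$, each coordinate contributes at most $d(\sigma_j\|\theta_j)$ to $\log(P_\mu(z)/P_\theta(z))$, whichever value $z_j$ takes. Using $\log x\le x-1$ on the other coordinates,

$$g_\mu(z)\le\ell(z)+R_J+r_S(z),\qquad r_S(z):=\sum_{j\notin J}\frac{(\mu_j-\theta_j)(z_j-\theta_j)}{\theta_j(1-\theta_j)}.$$

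The coefficient vector of $r_S$ has norm at most $C\sqrt W$, and the mean of $r_S$ under $P_q$ is at most $C\Delta\sqrt W$. Conditioning only on the clean run, Hoeffding's inequality and $L\le C\Delta^2$ give $r_S(z)\le C\Delta\sqrt W$ except with probability $n^{-3}$. With high probability, this holds for all of the at most $n^2$ pairs $(S,z)$. Lemma S4(i) and $R_J\le R+4$ then give

$$g_\mu(z)\le h+R+C\sqrt L+C\Delta\sqrt W\le L-\log t+C\sqrt L+C\sqrt\delta\,\Delta^2.$$

For small enough $\delta$, this is below the score of every item in $H$. □

### 1.4 The end of the list

*Proof of Theorem 1.* For integers $t\ge s\ge1$ we have $t/\log^3(t+1)\ge cs/\log^3(s+1)$. The size condition of Lemma S7 therefore holds for all $t\ge m$ in part (b), if $C_0$ is large. It also holds for all $t\ge N$, since $\log^3(N+1)=o(L)$. In part (a), Lemma S6 covers $t<N$. In both parts, then, with high probability the actual run makes no mistake until fewer than $k/N^2$ relevant items remain.

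From that point until the $k$th addition, the seed differs from the set of all relevant items in at most $2k/N^2$ elements, and the score is $g_\mu=f_{S,\kappa_0}$. By Lemma S4(iv), $\|\mu-\theta\|_\infty\le C/N^2$. Hence $|g_\mu-\ell|\le\varepsilon/2$ on the whole cube, where $\varepsilon=C/N$.

Let $T$ be the set of relevant candidates, $A^*$ the oracle's output, and $\hat A$ the first $k$ additions. Define the event

$$E=\{\ell(z)\ge\ell(x)-\varepsilon\ \text{ for all }z\in\hat A\setminus A^*,\ x\in A^*\setminus\hat A\}.$$

If $A^*=T$ and the events above hold, every such $z$ was selected in the final stage while $x$ was available, so $E$ holds. Thus $\mathbb P(A^*=T,\ E^c)=o(1)$.

The event $E$ is determined by the observed features. Let $\Pi$ be the posterior distribution of $T$ given these features. Suppose $E$ holds and $r=|\hat A\setminus A^*|\ge1$. Pair the elements of $\hat A\setminus A^*$ with those of $A^*\setminus\hat A$. Making all $r$ exchanges gives $\Pi(\hat A)\ge e^{-r\varepsilon}\Pi(A^*)$. Making them separately gives $r$ distinct sets, each with posterior at least $e^{-\varepsilon}\Pi(A^*)$, so $\Pi(A^*)\le e^\varepsilon/r$. Consequently

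$$\Pi(A^*)-\Pi(\hat A)\le r\varepsilon\,\Pi(A^*)\le\varepsilon e^\varepsilon.$$

The difference is zero if $r=0$. Taking expectations,

$$0\le\pi^*-\mathbb P(\hat A=T)\le\varepsilon e^\varepsilon+\mathbb P(A^*=T,\ E^c)=o(1).\qquad\square$$

## 2 Proofs of the negative results

For Theorems 2 and 3, code the features as $\pm1$. Let $\theta_j=(1+b\omega_j)/2$, where $b\le1/2$ and the signs $\omega_j$ are independent and uniform. It suffices to bound the failure probability on average over $\omega$. The oracle ranks by $\sum_j\omega_jx_j$, and $\pi^*$ does not depend on $\omega$.

Given the initial seed $S$, the signs remain independent, with means

$$s_j=\tanh(Y_j\operatorname{artanh}b),$$

where $Y_j$ is the sum of feature $j$ over $S$. To break ties, attach an independent uniform number to each candidate. For any $\alpha\in(0,1)$ there is then a *top set* of $P_q$-probability $\alpha$, whose members outrank all nonmembers under $G(S,\cdot)$.

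*Proof of Theorem 2.* Take $b^2=9L/N$. The hypothesis and $m\ge1$ imply $b\le1/2$. By Hoeffding's inequality, the sum $\sum_j\omega_jx_j$ for any one item falls on the wrong side of $Nb/2$ with probability at most $n^{-9/8}$. Thus $\pi^*\to1$.

We have $|s_j|\le\min\{1,1.1\,b|Y_j|\}$ and $\mathbb EY_j^2\le m+m^2b^2$, so $\mathbb Es_j^2\le3mb^2$. Hence $V:=b^2\sum_js_j^2$ has mean at most $243mL^2/N$. By the hypothesis and Markov's inequality, with probability at least $1/2$,

$$V\le\frac{(1+h)^2}{9L},\qquad\text{and therefore}\qquad V+2\sqrt{VL}\le1+h.$$

Fix such a seed. The conditional law $\bar P$ of one relevant candidate satisfies

$$\frac{\bar P(x)}{P_q(x)}=\prod_j(1+bs_jx_j)\le e^{Z(x)},\qquad Z(x):=b\sum_js_jx_j.$$

Under $\bar P$, the variable $Z$ has mean $V$, and it exceeds $V+2\sqrt{VL}$ with probability at most $n^{-2}$. For the top set $A$ of $P_q$-probability $1/(6n)$, it follows that

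$$k\bar P(A)\le\frac{ke^{1+h}}{6n}+\frac k{n^2}\le\frac e6+\frac1n\le\frac12.$$

So $A$ contains no relevant candidate with probability at least $1/2$. Independently, it contains an irrelevant one with probability at least $1-e^{-1/6}$. The result follows because $(1-e^{-1/6})/4>1/30$. □

*Proof of Theorem 3.* Write $\tilde d(s,b)=d(\frac{1+s}2\|\frac{1+b}2)$. For $s,b\in[0,1/2]$, this lies between $(s-b)^2/2$ and $2(s-b)^2/3$. Let $\varepsilon=e^{-16M}/2$, and choose $0<b'<b$ so that

$$N\tilde d(b',0)=(1+\varepsilon)L,\qquad N\tilde d(b',b)=\log k-L^{2/3}.$$

Because $N\ge50L$, these exist and satisfy $\sqrt{3L/(2N)}\le b'\le2\sqrt{L/N}$ and $b-b'\le\sqrt{2L/N}$. In particular, $b^2\le12L/N\le1/4$.

We first check that the oracle succeeds. Let $b''=(1-\varepsilon/10)b'$. Convexity and $\operatorname{artanh}b'\le1.1\,b'$ give

$$N\tilde d(b'',0)\ge(1-0.22\varepsilon)(1+\varepsilon)L\ge(1+\varepsilon/2)L,$$

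$$N\tilde d(b'',b)\ge\frac{b-b''}{b-b'}\,N\tilde d(b',b)\ge(1+\varepsilon/12)(\log k-L^{2/3}).$$

By the Chernoff bound, the threshold $Nb''$ separates the pool with high probability. Thus $\pi^*\to1$.

Next, $\mathbb E|s_j|$ is the total variation distance between the laws of the seed's $j$th features under $\omega_j=1$ and $\omega_j=-1$. Their Bhattacharyya coefficient is $(1-b^2)^{m/2}$. Since $mb^2\le12M$,

$$\mathbb E|s_j|\le\sqrt{1-(1-b^2)^m}\le1-\varepsilon.$$

Let $P'$ be the product distribution with means $b'\omega_j$, and draw an auxiliary item $x'\sim P'$ independently of $S$ given $\omega$. Given only $S$, its features are independent with means $b's_j$. By convexity, the expected divergence of this conditional law from $P_q$ is at most

$$N\tilde d(b',0)\,\mathbb E|s_1|\le(1-\varepsilon^2)L.$$

Let $A$ be the top set of $P_q$-probability $L/n$. The data processing inequality gives

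$$\mathbb P(x'\in A)\le\frac{(1-\varepsilon^2)L+\log2}{\log(n/L)}\le1-\varepsilon^2/2.$$

Hence $P'(A^c)\ge\varepsilon^2/4$ with probability at least $\varepsilon^2/4$ over $(\omega,S)$. Fix such a pair. Under $P'$, the variable $\log(P'/P_\theta)$ has mean $\log k-L^{2/3}$ and variance $O(L)$. Chebyshev's inequality and a change of measure give

$$kP_\theta(A^c)\ge(\varepsilon^2/4-o(1))\,e^{L^{2/3}/2}\to\infty.$$

With high probability, some relevant candidate then lies outside $A$ and some irrelevant candidate lies inside it. We may take $c_M=\varepsilon^2/5$. □

*Proof of Proposition 2.* Return to features in $\{0,1\}$. Let $K_j\sim\mathrm{Binomial}(m,2q_0)$ count the seed items with feature $j$. Up to a constant common to all candidates, the score is $\sum_jw_jx_j$, where

$$w_j=\log\Big(1+\frac{K_j}{\kappa_1q_0}\Big)-\log\Big(1+\frac{m-K_j}{\kappa_2(1-q_0)}\Big).$$

These weights are independent, identically distributed and bounded, with

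$$\mathbb Ew_j\le2mq_0\log\Big(1+\frac m{\kappa_1q_0}\Big)-(1-2q_0)^m\log\Big(1+\frac m{\kappa_2}\Big).$$

The right side is negative for small $q_0$. For $m=2$, $\kappa_1=2$, $\kappa_2=5$ and $q_0=0.01$, it is below $-0.13$.

The score of any one candidate is a sum of $N$ independent bounded terms. Each term has mean $2q_0\mathbb Ew_1$ if the candidate is relevant, and the larger mean $q_0\mathbb Ew_1$ if it is not. For $N\ge AL$ with $A$ large, Hoeffding's inequality and a union bound put every relevant score below $\frac32Nq_0\mathbb Ew_1$ and every irrelevant score above it, with high probability. The oracle ranks by $\sum_jx_j$, and the same argument with threshold $\frac32Nq_0$ shows that it succeeds. □
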